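\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbf Q}
\newcommand{\M}{\mathbb M}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\curv}{\operatorname{curv}}
\newcommand{\Aut}{\operatorname{Aut}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
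\newtheorem{remark}[theorem]{Remark}

\title[The Canham--Helfrich energy beyond coercivity]{The Canham--Helfrich energy beyond coercivity: a lower bound for curvature frustration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Canham--Helfrich functional is studied outside the coercive range of the bending constants. The main result is a lower bound: every closed oriented minimal surface immersed in a flat three-torus, of any genus, satisfies $\mathrm{Area}\cdot\int K^2\geq\Lambda_0(\int K)^2$ with an explicit $\Lambda_0=1.1993\ldots$; the gyroid gives about $1.219$. Up to an arbitrarily small loss in the constant and a multiple of the Willmore energy, the resulting bound on $-\int K$ extends to all smooth closed oriented surfaces immersed in $\R^3$. The existence theorems of Kubin, Lussardi, and Morandotti on generalized Gauss graphs are extended to every Gaussian modulus under their $L^2$ bound on $K$, and to both endpoints of the coercive range under their mass bound. When the modulus favors handles, the reduced volume is small, and the container and the $L^2$ bound are large, the lower bound implies that smooth surfaces miss the minimum by a fixed fraction of its value.
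\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Canham \cite{Canham} and Helfrich \cite{Helfrich}, the equilibrium shapes of lipid membranes have been sought among the minimizers of
\begin{equation}\label{energy}
\cE(M)\coloneqq\int_M\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\cH^2 .
\end{equation}
Here $H$ and $K$ are the sum and the product of the principal curvatures of the oriented surface $M$, and $H_0\in\R$. We assume $\alpha_H>0$ throughout. The integrand is coercive in the second fundamental form exactly when
\begin{equation}\label{range}
0<\alpha_K<4\alpha_H .
\end{equation}

For closed surfaces of fixed topology, as in \cite{MS}, the value of $\alpha_K$ is irrelevant. It matters in weak settings where the topology is free, such as curvature varifolds \cite{BLS} and generalized Gauss graphs \cite{AST,Delladio}. In the latter setting, Kubin, Lussardi, and Morandotti \cite{KLM} proved that minimizers exist under \eqref{range}. Their classes carry one of two a priori bounds: either on the mass of the Gauss graph, or on $\int K^2$. In \cite[Remarks~4.10 and~4.11]{KLM} they show that, under the mass bound, lower semicontinuity fails for $\alpha_K>4\alpha_H$; they leave the case $\alpha_K=4\alpha_H$, $H_0\neq0$ open; and they note that their argument does not cover $\alpha_K=0$.

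We ask how far these results extend beyond \eqref{range}. For existence the answer is short (Theorems~\ref{thm_exist} and~\ref{thm_nonexist}). Under the mass bound both endpoints of \eqref{range} can be included, and for the unconstrained problem with $H_0=0$ no other value can. Under the bound on $\int K^2$ every $\alpha_K\in\R$ is allowed.

In particular, there are minimizers for $\alpha_K<0$, where handles are favored and $\cE$ would otherwise be unbounded below \cite{W}. The harder question is how low their energy is. If the area is $\cA(M)=a$ and $\int K^2\leq c$, the Cauchy--Schwarz inequality gives $\cE\geq\alpha_K\sqrt{ac}$. To approach this value for large $c$, a surface would have to be almost minimal and have almost constant Gaussian curvature. Our main result, Theorem~\ref{thm_main}, measures the obstruction. Let
\begin{equation}\label{Lambda0}
\Lambda_0\coloneqq\int_0^1x^{1/2}\Big(1-\frac x8\Big)^{7/2}\de x\int_0^1x^{-1/2}\Big(1-\frac x8\Big)^{-7/2}\de x=1.1993\ldots
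\end{equation}
(the binomial series gives $0.51026\ldots$ and $2.35044\ldots$ for the two factors). For every $\gamma>\Lambda_0^{-1/2}=0.9131\ldots$ there is $\tau>0$ such that
\begin{equation}\label{main}
-\int_MK\leq\gamma\Big(\cA(M)\int_MK^2\Big)^{1/2}+\tau\int_MH^2
\end{equation}
for all smooth closed oriented surfaces immersed in $\R^3$ or in a flat three-torus. The constant is within one percent of the best possible one: embedded surfaces built from the Schwarz P surface violate \eqref{main}, for every $\tau$, when $\gamma$ is below a threshold which is numerically $0.906$ (Proposition~\ref{prop_Gamma}).

Generalized Gauss graphs are not subject to this obstruction, because they can branch. As a consequence, for every $\alpha_K<0$ and for small reduced volume, in a container that is large enough, the minimum over generalized Gauss graphs and the infimum over smooth surfaces differ at the leading order $\sqrt c$ as $c\to\infty$ (Theorem~\ref{thm_asym}).

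The proof of \eqref{main} compares the distribution of $\log|K|$ with that on a rotationally symmetric cell around a flat point. Lower bounds by round cells go back to Lieb and Narnhofer \cite{LN} for Coulomb energies. Here the quantity to be estimated is not quadratic in the potential, and we use a divergence identity for its gradient. Our auxiliary function $\lambda$ is a $P$-function in the spirit of \cite{PP}, and the variable $\theta$ is related to the pseudo-radial functions of \cite{ABM}. The reduction to exactly minimal surfaces uses limits around a random base point, as in \cite{BS,SS}.

Section~\ref{sec:GGG} recalls the setting. The lower bound is proved in Section~\ref{sec:bound}, which does not use currents. Section~\ref{sec:min} contains the examples and the results on the minimization problems.

\subsection{Motivations from cubic phases and outlook}
In bicontinuous cubic phases, a lipid bilayer is modeled on a triply periodic minimal surface. Expanding its bending energy in the thickness produces terms in $\int K$ and $\int K^2$. The \emph{curvature frustration} of a phase is then measured by
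\begin{equation}\label{Lambda}
\Lambda(M)\coloneqq\cA(M)\int_MK^2\Big/\Big(\int_MK\Big)^2,
\end{equation}
computed on one period; $\Lambda-1$ is the relative variance of $K$. See \cite{HR,SG}. The P, D, and gyroid surfaces share a value $\Lambda_P$, numerically about $1.219$, which is the smallest among the surfaces examined in \cite{SG}. Families of genus three are compared numerically in \cite{SFH}. The closest rigorous result we know is due to Chen \cite{Chen}, who shows that P and D are local minimizers of $\Lambda$ in the Meeks family of genus three.

Theorem~\ref{thm_main} gives $\Lambda\geq\Lambda_0$ for every non-flat triply periodic minimal surface, whatever its genus and lattice. We are not aware of an earlier explicit bound larger than $1$ in this generality. Thus no such surface improves on the value of $\Lambda$ for the gyroid by more than two percent. We do not decide whether $\Lambda_P$ is the infimum. Also, the constant $\tau$ in \eqref{main} comes from a compactness argument and is not explicit. The numerical value of $\Lambda_P$ is not used in any proof.

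\section{Brief review of generalized Gauss graphs}\label{sec:GGG}

\subsection{Curvatures and admissible classes}
We use the notation of \cite[Section~2]{KLM}. Let $\Omega\subseteq\R^3_x$ be open, let $\varphi=\sum_iy_i\,\de x_i$, and let $\varphi^*$ be its Hodge dual in the variable $x$. For an integer rectifiable $2$-current $\Sigma=\llbracket G,\eta,\beta\rrbracket$ in $\Omega\times\Sp$, we split $\eta=\eta_0+\eta_1+\eta_2$ according to the number of factors in $\R^3_y$, and we let $\mu$ be the measure $|\eta_0|\beta\,\cH^2$ on $G$. The current belongs to $\curv_2(\Omega)$ if $\partial\Sigma$ is rectifiable and
\[
\langle\Sigma,f\varphi^*\rangle=\int f\,\de\mu,\qquad\langle\partial\Sigma,f\varphi\rangle=0
\]
for all test functions $f$. It belongs to $\curv_2^{(0,1)}(\Omega)$ if moreover $\eta_1=0$ a.e.\ on $\{\eta_0=0\}$, and to $\curv_2^*(\Omega)$ if $\eta_0\neq0$ a.e.

In both cases $\varphi$, and hence $\de\varphi$, vanishes on the tangent planes. At $\mu$-a.e.\ $(x,y)$ the tangent plane is therefore the graph of a symmetric endomorphism $S$ of $y^\perp$. One sets $H=\operatorname{tr}S$ and $K=\det S$, so that
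\begin{equation}\label{strata}
|\eta_1|^2/|\eta_0|^2=|S|^2=H^2-2K,\qquad|\eta_2|/|\eta_0|=|K|.
\end{equation}
The energy $\cE(\Sigma)$ is given by \eqref{energy} with $\mu$ in place of $\cH^2$. The area and the volume are $\cA(\Sigma)=\int\de\mu$ and $\cV(\Sigma)=\frac13\int x\cdot y\,\de\mu$.

Fix a compact container $A\subset\Omega$ and $a,v,c>0$. The four classes of \cite{KLM} consist of currents supported in $A\times\Sp$:
\begin{align*}
\cX^{(0,1)}_{A,c}&\coloneqq\{\Sigma\in\curv_2^{(0,1)}(\Omega):\M(\Sigma)+\M(\partial\Sigma)\leq c\},\\
\cX^{*}_{A,c}&\coloneqq\{\Sigma\in\curv_2^{*}(\Omega):\textstyle\int(1+K^2)\,\de\mu+\M(\partial\Sigma)\leq c\},\\
\cX^{(0,1)}_{A,c;a,v}&\coloneqq\{\Sigma\in\curv_2^{(0,1)}(\Omega):\partial\Sigma=0,\ \M(\Sigma)\leq c,\ \cA=a,\ \cV=v\},\\
\cX^{*}_{A,c;a,v}&\coloneqq\{\Sigma\in\curv_2^{*}(\Omega):\partial\Sigma=0,\ \textstyle\int K^2\,\de\mu\leq c,\ \cA=a,\ \cV=v\}.
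\end{align*}
The following statement is contained in the proofs of \cite[Theorems~4.5, 4.6, and~4.9]{KLM}. It rests on Delladio's results recalled in \cite[Theorems~2.4 and~2.5]{KLM}.

\begin{theorem}\label{thm_KLM}
In each of the four classes, a sequence on which $\int|S|^2\,\de\mu$ is bounded has a subsequence converging weakly to an element of the class. If \eqref{range} holds, $\cE$ is lower semicontinuous along it.
\end{theorem}

\subsection{Immersed and branched surfaces}
A \emph{branched surface} will be a smooth map $F$ from a closed oriented surface $N$ to $\R^3$, or to a flat three-torus, which is an immersion outside a finite set, whose unit normal $\nu$ extends smoothly to $N$, and whose curvatures $H$ and $K$ are bounded. It is \emph{immersed} if the finite set is empty. We allow $N$ to be disconnected, and integrals over $N$ refer to the induced area.

If $F(N)\subset\Omega$, the Gauss graph $(F,\nu)_\#\llbracket N\rrbracket$ is a countable sum of regular Gauss graphs. Where two of them overlap, their tangent planes agree a.e., and so do their orientations, since $\varphi^*$ is positive on both. Hence this current is an element of $\curv_2^*(\Omega)$ without boundary, and its integrals with respect to $\mu$ can be computed on $N$.

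\section{The Gaussian curvature of an almost minimal surface}\label{sec:bound}

\subsection{Pointwise inequalities}\label{sec:pointwise}
We say that a smooth metric $g=e^{2\rho}|\de z|^2$ on the unit disc $\D$ is \emph{of minimal type} if its curvature is $K=-|q|^2e^{-4\rho}$ for a holomorphic function $q$, that is, if $4\rho_{z\bar z}=|q|^2e^{-2\rho}$. The metric induced by a conformal minimal immersion has this property.

Suppose that $q\not\equiv0$, and set
\[
g_0\coloneqq|K|g=|q|^2e^{-2\rho}|\de z|^2,\qquad u\coloneqq\log|K|=\log|q|^2-4\rho .
\]
In this subsection, norms and differential operators refer to $g_0$, which we also use to identify vector fields with $1$-forms. Away from the zeros of $q$, the function $\log|q|$ is harmonic. Hence $g_0$ has curvature $1$ there, and
\begin{equation}\label{poisson}
\Delta u=-4 .
\end{equation}
In particular, the critical set and the level sets of $u$ are Lebesgue null.

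Our model is the function
\[
U(\theta)\coloneqq\log\Big(\sin\frac\theta2\,\cos^7\frac\theta2\Big),\qquad0<\theta\leq\theta_*\coloneqq\arccos\frac34 .
\]
Up to a constant, this is $\log|K|$ on the Enneper surface with Gauss map $z^2$, between the flat point and the circle where $|K|$ is largest; $\theta$ is the polar angle of the normal. With
\[
s\coloneqq4\cos\theta-3\in[0,1),\qquad b\coloneqq4-3\cos\theta=\frac{7-3s}4\geq1,
\]
we have
\begin{equation}\label{model}
U'=\frac s{\sin\theta},\qquad U''+U'\cot\theta=-4,\qquad\omega\coloneqq-\frac{U''}{U'}=\frac b{s\sin\theta}.
\end{equation}

Since $U'$ decreases from $+\infty$ to $0$, we can define a function $\theta$ on $\{q\neq0\}$ by
\[
U'(\theta)=|\nabla u|.
\]
From now on $s$, $b$, and $\omega$ are evaluated at this $\theta$. We put
\[
\lambda\coloneqq u-U(\theta),\qquad n\coloneqq\frac{\nabla u}{|\nabla u|},\qquad Z\coloneqq\nabla\theta-n,\qquad Z_n\coloneqq Z\cdot n,
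\]
the last three being defined where $\nabla u\neq0$. On the model, $\lambda$ is constant and $Z=0$. Finally, for $t\in(0,1)$, we define
\begin{equation}\label{field}
X_t\coloneqq\begin{cases}
\dfrac{1-t}4\,\nabla u&\text{on }\{s\leq t\},\\[2mm]
\dfrac{t(s-t)}{7-3t}\,\omega Z+t\tan\dfrac\theta2\;n&\text{on }\{s>t\}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem_reg}
Away from the multiple zeros of $q$, and in the coordinate $z$, the function $\lambda$ extends to a locally $C^{1,1}$ function and $X_t$ to a locally Lipschitz $1$-form. At the multiple zeros $\lambda\to-\infty$. Moreover, with $q_1\coloneqq q'-4\rho_zq$ and a universal constant $C$,
\begin{equation}\label{lambdabound}
e^\lambda\leq C\big(e^u+e^{-3\rho}|q_1|\big).
\end{equation}
\end{lemma}

\begin{proof}
From $u_z=q_1/q$ we get $U'(\theta)=2e^\rho|q_1|/|q|^2$. Since $e^{-U}\leq C(1+U')$, this gives \eqref{lambdabound}, and hence the claim on multiple zeros.

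Near a simple zero $q_1\neq0$, so $\sin\theta/s=1/U'$ is a smooth multiple of $|q|^2$, and $\theta$ is smooth. The identity $U'e^U=\frac s2\cos^6\frac\theta2$ gives
\[
e^\lambda=\frac{4e^{-3\rho}|q_1|}{s\cos^6(\theta/2)},
\]
so that $\lambda$ is smooth there. By \eqref{model},
\begin{equation}\label{gradlambda}
\nabla\lambda=-U'Z=-\frac{s^2}b\,\omega Z .
\end{equation}
Thus the $1$-form $\omega Z$ is smooth near a simple zero. So is $n=\de u/U'$, because $|q|^2\de u$ is smooth, and therefore so is $X_t$.

On $\{q\neq0\}$, the quantity $U(\theta)$ is a smooth function of $|\nabla u|\in[0,\infty)$ whose derivative $U'/U''$ vanishes at $0$. It is thus a locally $C^{1,1}$ function of $\nabla u$. Near the critical points of $u$ the form $X_t$ is smooth. Elsewhere
\[
X_t=\frac{t(s-t)^+}{7-3t}\,\omega Z+\frac{\min\{s(1-t),t(1-s)\}}{4\sin\theta}\,n,
\]
which is locally Lipschitz.
\end{proof}

\begin{lemma}\label{lem_div}
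Almost everywhere in $\D$,
\begin{gather}
\Delta\lambda\geq4|Z|^2-13,\label{laplambda}\\
\div X_t\leq t-\mathbf 1_{\{s\leq t\}},\qquad X_t\cdot\nabla\lambda\leq C_t|Z|,\qquad|X_t|\leq C_t(1+|\nabla\lambda|),\label{divX}
\end{gather}
where $C_t$ depends only on $t$.
\end{lemma}

\begin{proof}
We work where $q\neq0$ and $\nabla u\neq0$. Inserting $\nabla u=U'n$ in \eqref{poisson} and using \eqref{model}, we find
\begin{equation}\label{divn}
\div n=\cot\theta+\omega Z_n .
\end{equation}
The symmetry of the Hessian gives $\nabla_n\nabla u=\nabla|\nabla u|=U''\nabla\theta$, whence $\nabla_nn=-\omega(Z-Z_nn)$. For any unit vector field $n$ on a surface, the divergence of $\nabla_nn-(\div n)n$ is the Gaussian curvature. Therefore $\div(\omega Z+\cot\theta\,n)=-1$, and by \eqref{divn}
\begin{equation}\label{key}
\div(\omega Z)=\Big(\frac1{\sin^2\theta}-\omega\cot\theta\Big)Z_n=-\frac3s\,Z_n .
\end{equation}
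Also $\nabla s=-4\sin\theta\,(Z+n)$, so that
\begin{equation}\label{grads}
\omega Z\cdot\nabla s=-\frac{4b}s\big(|Z|^2+Z_n\big).
\end{equation}
From \eqref{gradlambda}, \eqref{key}, \eqref{grads}, and $0\leq s/b\leq1$ we obtain
\[
\Delta\lambda=\Big(8+\frac{3s}b\Big)|Z|^2+\Big(8+\frac{6s}b\Big)Z_n\geq8|Z|^2-14|Z|,
\]
which implies \eqref{laplambda}.

A.e.\ on $\{s\leq t\}$ we have $\div X_t=t-1$ by \eqref{poisson}. On $\{s>t\}$, formulas \eqref{divn}--\eqref{grads} and $s+b=1+\cos\theta$ give
\[
\div\big((s-t)\omega Z\big)=-\frac{4b}s|Z|^2-\frac{7-3t}s\,Z_n,\qquad
\div\Big(\tan\frac\theta2\;n\Big)=1+\frac{Z_n}s .
\]
The terms in $Z_n$ cancel in the divergence of \eqref{field}, and $\div X_t\leq t$.

The last two inequalities follow from \eqref{gradlambda}. Indeed, the term in $\omega Z$ is a negative multiple of $\nabla\lambda$, with a coefficient bounded on $\{s>t\}$. The rest of $X_t$ is a multiple of $n$, whose coefficient is bounded by $C_t$ and remains so after multiplication by $U'$.
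\end{proof}

\subsection{Invariant random metrics}
Limits of surfaces of unbounded genus need not be periodic, so we integrate the inequalities above against an invariant probability measure.

Let $g_h$ be the hyperbolic metric of $\D$, and write $g=e^{2w}g_h$. A random element $w$ of $L^1_\loc(\D)$ is \emph{invariant} if $w\circ\phi$ has the same law as $w$ for every $\phi$ in the group $\Aut(\D)$ of holomorphic automorphisms. A function or a form $f=f[w]$ on $\D$, depending measurably on $w$ and on the point, is \emph{natural} if $f[w\circ\phi]=\phi^*f[w]$. The values of a natural function have the same law at all points, and we denote their expectation by $\E f$. By Fubini's theorem, a natural set which is almost surely null contains the origin with probability zero.

\begin{proposition}\label{prop_random}
Let $w$ be invariant, and let $e^{2w}g_h$ be almost surely of minimal type. If $e^{2w}$, $e^{-2w}$, and $K^2e^{2w}$ have finite expectation, then
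\[
\E[e^{2w}]\;\E[K^2e^{2w}]\geq\Lambda_0 .
\]
\end{proposition}

\begin{proof}
Let $J\coloneqq|K|e^{2w}$, so that $g_0=Jg_h$. By the Cauchy--Schwarz inequality, $\E J<\infty$. Operators with the subscript $h$ refer to $g_h$, the others to $g_0$; for $1$-forms, $\div_hY=J\div Y$. The objects $u$, $s$, $\lambda$, $Z$, and $X_t$ are natural. If $q\equiv0$ we set $u=\lambda=-\infty$, and the truncated forms used below are understood to vanish.

\emph{Step 1: two averaging rules.}
\begin{itemize}
\item[(a)] Let $Y$ be a natural locally Lipschitz $1$-form with $\E|Y|_h<\infty$. If $\div_hY\leq f$ a.e., where $f$ is natural and $\E f^+<\infty$, then $\E f\geq0$.
\item[(b)] Let $f$ be natural and locally Lipschitz, with $\E|f|<\infty$. If $\Delta_hf\geq-C(1+J)$ in distributions, then $\E|\de f|_h<\infty$.
\end{itemize}
To prove (a), note that the $1$-form $\E Y$ is invariant under the rotations about each point, hence zero. If $\zeta\geq0$ is a test function with hyperbolic integral $1$, then $\E f=\E\int f\zeta\geq-\E\int\langle Y,\de\zeta\rangle_h=0$.

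To prove (b), fix discs $B\Subset B'\Subset B''\Subset\D$. Testing the inequality with a cut-off function bounds the total variation of $\Delta_hf$ on $B'$ by $C\int_{B''}(1+J+|f|)$. The interior $W^{1,1}$ estimate then bounds $\int_B|\de f|_h$ in the same way, and we take expectations.

\emph{Step 2: integrability.} We have $\Delta_hw=J-1$ and $\E|w|<\infty$. By (b), $\E|\de w|_h<\infty$, and (a) applied to $\pm\de w$ gives $\E J=1$. Thus $\E_\Q f\coloneqq\E[Jf]$ is the expectation for a probability measure $\Q$, all functions being evaluated at the origin. Moreover,
\begin{equation}\label{moments}
\E_\Q e^u=\E[K^2e^{2w}],\qquad\E_\Q e^{-u}\leq\E[e^{2w}].
\end{equation}

From $u^+\leq J+2|w|$ we get $\E u^+<\infty$. As $\log|q|=u/2+2\rho$, the integral of $\log^+|q|$ over $\{|z|<1/2\}$ has finite expectation. This function is subharmonic, so the same holds for its supremum over $\{|z|\leq1/4\}$ and, by Cauchy's estimate, for $\log^+|q'(0)|$. Together with $\E|\de w|_h<\infty$, inequality \eqref{lambdabound} at the origin now gives $\E\lambda^+<\infty$.

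By \eqref{poisson}, Lemma~\ref{lem_reg}, and \eqref{laplambda}, rule (b) applies to $\max\{u,-T\}$ and to $\max\{\lambda,-T\}$ for every $T$. Their differentials therefore have finite expected norm. By the last inequality in \eqref{divX}, so do all the forms to which we apply (a) below.

\emph{Step 3: the distribution of the gradient.} Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. By \eqref{laplambda},
\[
\div\big(-\chi(\lambda+T)\,\de\lambda\big)\leq\chi(\lambda+T)\big(13-4|Z|^2\big).
\]
Applying (a) and letting $T\to\infty$, we get $\E_\Q|Z|^2\leq13/4$. Next, (a) applied to $\chi(\lambda+T)X_t$ gives, by \eqref{divX},
\[
0\leq\E_\Q\big[\chi(\lambda+T)(t-\mathbf 1_{\{s\leq t\}})\big]+C_t\,\E_\Q\big[\chi'(\lambda+T)|Z|\big].
\]
The last term tends to zero as $T\to\infty$, by dominated convergence. Hence
\begin{equation}\label{weaktype}
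\Q(s\leq t)\leq t\qquad\text{for all }t\in(0,1).
\end{equation}
By \eqref{model}, $|\nabla u|^2=P(s)$, where
\[
P(s)\coloneqq\frac{16s^2}{(1-s)(7+s)}
\]
is increasing and $P(0)=0$. If $E$ is an event with $\Q(E)=t$, then \eqref{weaktype} gives $\Q(E\cap\{s>\sigma\})\geq t-\sigma$. Therefore
\begin{equation}\label{bathtub}
\E_\Q\big[|\nabla u|^2\mathbf 1_E\big]\geq\int_0^tP'(\sigma)(t-\sigma)\,\de\sigma=\int_0^tP(\sigma)\,\de\sigma .
\end{equation}

\emph{Step 4: the distribution of $u$.} For $r\in\R$ we apply (a) to $-\min\{(u-r)^+,T\}\,\de u$ and let $T\to\infty$. By \eqref{poisson},
\begin{equation}\label{flux}
4\,\E_\Q(u-r)^+\geq\E_\Q\big[|\nabla u|^2\mathbf 1_{\{u>r\}}\big].
\end{equation}
Let $u_*$ be the non-increasing rearrangement on $(0,1)$ of $u$ with respect to $\Q$; it is integrable by \eqref{moments}. The level sets of $u$ are null, so its law has no atoms and $\Q(u>u_*(t))=t$. Let $U_*$ be the model $U$ as a function of the variable $s$:
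\[
e^{U_*(\sigma)}=\Big(\frac{1-\sigma}8\Big)^{1/2}\Big(\frac{7+\sigma}8\Big)^{7/2},\qquad U_*'(\sigma)=-\frac{P(\sigma)}{4\sigma}.
\]
Taking $r=u_*(t)$ in \eqref{flux} and using \eqref{bathtub}, we obtain
\[
\int_0^t\big(u_*-u_*(t)\big)\,\de\sigma\geq\frac14\int_0^tP\,\de\sigma=\int_0^t\big(U_*-U_*(t)\big)\,\de\sigma .
\]
So $D(t)\coloneqq\int_0^t(u_*-U_*)\,\de\sigma$ satisfies $D\geq tD'$ a.e., and $D(t)/t$ is non-increasing. For $\tilde u\coloneqq u_*-D(1)$ it follows that
\[
\int_0^t\tilde u\,\de\sigma\geq\int_0^tU_*\,\de\sigma\quad\text{for all }t\in(0,1],\text{ with equality at }t=1 .
\]

We conclude by the majorization argument of Hardy, Littlewood, and P\'olya. For a non-increasing $f$ one has $\int_0^1(f-r)^+=\max_t\int_0^t(f-r)$. Thus $\int_0^1(\tilde u-r)^+\geq\int_0^1(U_*-r)^+$ for all $r$. The means are equal, so the same holds for the negative parts. Integrating these inequalities against $e^r\de r$ and $e^{-r}\de r$, respectively, gives $\int_0^1e^{\pm\tilde u}\geq\int_0^1e^{\pm U_*}$. Hence
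\[
\E_\Q e^u\;\E_\Q e^{-u}\geq\int_0^1e^{U_*}\de\sigma\int_0^1e^{-U_*}\de\sigma=\Lambda_0,
\]
and the claim follows from \eqref{moments}.
\end{proof}

\subsection{The lower bound}
The next lemma shows that, under an $L^2$ bound on $K$, no branch points form in a limit of almost minimal immersions.

\begin{lemma}\label{lem_limit}
Let $F_j\colon\D\to\R^3$ be smooth conformal immersions with metrics $e^{2\rho_j}|\de z|^2$, and let $\rho_j\to\rho$ in $L^1_\loc(\D)$. Assume that, on every disc $B\Subset\D$,
\[
\sup_j\int_B(1+K_j^2)e^{2\rho_j}<\infty,\qquad\int_BH_j^2e^{2\rho_j}\to0 .
\]
Then $\rho_j\to\rho$ locally uniformly, the metric $e^{2\rho}|\de z|^2$ is of minimal type, and its curvature $K$ is the weak limit of $K_j$ in $L^2_\loc(\D)$.
\end{lemma}

\begin{proof}
Here $\Delta$ is the Euclidean Laplacian. We have
\[
-\Delta\rho_j=K_je^{2\rho_j}\leq f_j\coloneqq\tfrac14H_j^2e^{2\rho_j}.
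\]
Let $\xi_j$ solve $-\Delta\xi_j=f_j$ in $B$ with zero boundary values. The Brezis--Merle inequality \cite[Theorem~1]{BM} gives $\int_B\exp(2\pi|\xi_j|/\|f_j\|_{L^1(B)})\leq C$. Since $\|f_j\|_{L^1(B)}\to0$, the functions $e^{|\xi_j|}$ are bounded in $L^6(B)$. The functions $\rho_j-\xi_j$ are subharmonic and bounded in $L^1(B)$, hence locally uniformly bounded above. Thus $e^{\rho_j}$ is bounded in $L^6_\loc$, and $\Delta\rho_j=-(K_je^{\rho_j})e^{\rho_j}$ is bounded in $L^{3/2}_\loc$.

Consequently $\rho_j$ is bounded in $W^{2,3/2}_\loc\subset W^{1,6}_\loc$ and converges locally uniformly. It follows that $H_j\to0$ strongly and $K_j\rightharpoonup-e^{-2\rho}\Delta\rho$ weakly in $L^2_\loc$.

The Gauss and Codazzi equations for the Hopf differentials $q_j\,\de z^2$ read
\[
|q_j|^2=e^{4\rho_j}\big(\tfrac14H_j^2-K_j\big),\qquad
\partial_{\bar z}q_j=\tfrac12\partial_z(e^{2\rho_j}H_j)-e^{2\rho_j}H_j\,\partial_z\rho_j .
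\]
By the first, $q_j$ is bounded in $L^2_\loc$. By the second, and the embedding $L^{3/2}_\loc\subset W^{-1,2}_\loc$, we have $\partial_{\bar z}q_j\to0$ in $W^{-1,2}_\loc$. Since $\partial_{\bar z}$ is elliptic, a subsequence of $q_j$ converges strongly in $L^2_\loc$ to a holomorphic $q$. Then $\Delta\rho=|q|^2e^{-2\rho}$, and $\rho$ is smooth by elliptic regularity.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
For every $\gamma>\Lambda_0^{-1/2}$ there is $\tau>0$ such that \eqref{main} holds for every smooth closed oriented surface $M$ immersed in $\R^3$ or in a flat three-torus. In particular, every closed oriented minimal surface immersed in a flat three-torus satisfies
\[
\cA(M)\int_MK^2\geq\Lambda_0\Big(\int_MK\Big)^2 .
\]
\end{theorem}

\begin{proof}
Suppose that for every $j\in\mathbb N$ some $M_j$ violates \eqref{main} with $\tau=j$. By the Cauchy--Schwarz inequality one of its components does too, so we take $M_j$ connected. The inequality is scale invariant, so we may also assume $\cA(M_j)=\int_{M_j}K_j^2$.

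Since $\int_{M_j}K_j<0$, the metric of $M_j$ is $e^{2w_j}$ times a hyperbolic metric, whose area is $-\int_{M_j}K_j$. Denoting averages for the hyperbolic area by $\langle\cdot\rangle$, we have
\begin{equation}\label{averages}
\langle e^{2w_j}\rangle=\langle K_j^2e^{2w_j}\rangle<1/\gamma,\qquad\langle H_j^2e^{2w_j}\rangle<1/j .
\end{equation}
We multiply $1+\Delta_hw_j=-K_je^{2w_j}$ by $e^{-2w_j}$ and integrate by parts. This gives
\[
\langle e^{-2w_j}\rangle\leq\langle|K_j|\rangle\leq\langle K_j^2e^{2w_j}\rangle^{1/2}\langle e^{-2w_j}\rangle^{1/2},
\]
so that $\langle e^{-2w_j}\rangle<1/\gamma$ as well.

The holomorphic covering maps $\D\to M_j$ are parametrized by the unit tangent bundle of $M_j$. Its normalized Liouville measure is invariant under precomposition with $\Aut(\D)$. Pulling back by a random covering map, we regard $w_j$ as an invariant random function on $\D$, and the averages above become expectations. For $B_i\coloneqq\{|z|<1-2^{-i}\}$, let
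\[
I_{j,i}\coloneqq\int_{B_i}\Big(e^{-2w_j}+(1+K_j^2+jH_j^2)e^{2w_j}\Big).
\]
For each $i$, the expectation of $I_{j,i}$ is bounded in $j$, and $I_{j,i}$ controls the norms of $w_j$ and $\Delta_hw_j$ in $L^1(B_i)$. Hence the laws of $(w_j,(I_{j,i})_i)$ are tight in the Polish space $L^1_\loc(\D)\times\R^{\mathbb N}$.

By the theorems of Prokhorov and Skorokhod, after passing to a subsequence and changing the probability space, these variables converge almost surely. The limit $w$ of $w_j$ is invariant. Each new variable lies almost surely in the compact range of the original one. It therefore still comes from a covering map, and so from a conformal immersion of $\D$ in $\R^3$.

Almost surely $\sup_jI_{j,i}<\infty$ for all $i$, and Lemma~\ref{lem_limit} applies. Thus $e^{2w}g_h$ is almost surely of minimal type. We integrate over $B_1$ and use the convergences in that lemma, together with Fatou's lemma. This shows that $\E[e^{2w}]$, $\E[e^{-2w}]$, and $\E[K^2e^{2w}]$ are at most $1/\gamma$. Proposition~\ref{prop_random} then gives $\Lambda_0\leq\gamma^{-2}$, a contradiction.

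The statement on minimal surfaces follows by letting $\gamma\downarrow\Lambda_0^{-1/2}$.
\end{proof}

\section{Existence and energy of minimizers}\label{sec:min}

\subsection{Technical lemmas}
We first turn periodic surfaces into closed ones.

\begin{lemma}\label{lem_close}
Let $F\colon N\to\R^3/\ell\mathbb Z^3$ be a branched surface. For integers $L\geq3$ there are branched surfaces $F_L\colon N_L\to\R^3$, with image of diameter $O(L)$ and with $\cV(N_L)=O(L^3)$, such that
\[
\int_{N_L}f=2L^3\int_Nf+O(L^2)\qquad\text{for }f\in\{1,K,K^2,H^2\}.
\]
If $F$ is an embedding, the $F_L$ can be chosen to be embeddings.
\end{lemma}

\begin{proof}
Assume $\ell=1$, and let $\tilde F\colon\tilde N\to\R^3$ be the proper periodic lift of $F$. With $\chi$ as in the proof of Proposition~\ref{prop_random}, set
\[
h_L\coloneqq\prod_{i=1}^3\chi(\tilde F_i)\,\chi(L-\tilde F_i).
\]
Over the closed lattice cubes, $h_L$ takes only finitely many forms up to translation, independently of $L$. By Sard's theorem and compactness there is an interval $[t_0,t_1]\subset(0,1)$, independent of $L$, of regular values of $h_L$ which are not attained at branch points.

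Choose a smooth odd function $\psi$, non-negative on $[0,\infty)$, with $\psi(r)=r$ near $0$ and $\psi(r)=0$ for $r^2\geq t_1-t_0$. Define
\[
N_L\coloneqq\{(x,r)\in\tilde N\times\R:r^2=h_L(x)-t_0\},\qquad F_L(x,r)\coloneqq\tilde F(x)+\eps\psi(r)\nu(x).
\]
Then $N_L$ is a smooth closed surface, oriented as a boundary, and $(x,r)\mapsto(x,\eps\psi(r))$ immerses it in $\tilde N\times\R$. Hence, for a small $\eps$ independent of $L$, the map $F_L$ is an immersion over $\{t_0\leq h_L\leq t_1\}$. Over $\{h_L\geq t_1\}$ it consists of two oppositely oriented copies of $\tilde F$.

Each of the $(L-2)^3$ inner cubes contributes $2\int_Nf$ to $\int_{N_L}f$, and nothing to the volume. Each of the remaining $O(L^2)$ cubes contributes $O(1)$ to the integral and $O(L)$ to the volume.

If $F$ is an embedding, we take $\eps$ so small that $F_L$ stays in a tubular neighborhood, and we replace $\psi(r)$ with $\psi(r)+\delta_Lr$. For $\delta_L>0$ small enough, this separates the two sheets and preserves the estimates.
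\end{proof}

The best constant in \eqref{main}, for a given $\tau\geq0$, is
\begin{equation}\label{Gamma}
\Gamma(\tau)\coloneqq\sup_M\frac{-\int_MK-\tau\int_MH^2}{\big(\cA(M)\int_MK^2\big)^{1/2}},
\end{equation}
where $M$ ranges over the smooth closed oriented surfaces immersed in $\R^3$.

\begin{proposition}\label{prop_Gamma}
We have $\Lambda_P^{-1/2}\leq\Gamma(\tau)<1$ for every $\tau>0$, and
\[
\lim_{\tau\to\infty}\Gamma(\tau)\leq\Lambda_0^{-1/2}.
\]
The bound from below remains true if only embedded surfaces are admitted in \eqref{Gamma}.
\end{proposition}

\begin{proof}
For the bound from below, apply Lemma~\ref{lem_close} to the Schwarz P surface and let $L\to\infty$. The function $\Gamma$ is convex and non-increasing, and its limit is at most $\Lambda_0^{-1/2}<1$ by Theorem~\ref{thm_main}. Since $\Gamma(0)\leq1$, convexity gives $\Gamma(\tau)<1$ for every $\tau>0$.
\end{proof}

Theorem~\ref{thm_main} fails for every $\gamma<1$ if branch points are admitted, as the next lemma shows.

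\begin{lemma}\label{lem_branch}
For every $\eps>0$ there are $\ell>0$ and a branched surface $F\colon N\to\R^3/\ell\mathbb Z^3$ with $\int_NK<0$, $\Lambda(N)\leq1+\eps$, and $\int_NH^2\leq\eps|\int_NK|$.
\end{lemma}

\begin{proof}
Let $k\geq2$, let $\zeta_1,\dots,\zeta_{4k}\in\mathbb C$ be distinct, and let $N$ be the compact Riemann surface of $\xi^k=\prod_i(\zeta-\zeta_i)$. The form
\[
\Phi\coloneqq\big(1-\zeta^2,\ \mathrm i(1+\zeta^2),\ 2\zeta\big)\,\frac{\de\zeta}\xi
\]
is holomorphic on $N$ and can vanish only over the points $\zeta_i$. By the Weierstrass representation, the local primitives of $\operatorname{Re}\Phi$ are branched minimal immersions with Gauss map $\zeta$ and $K=-4|\xi|^2(1+|\zeta|^2)^{-4}$. Thus $|K|$ is a constant multiple of
\[
f(\zeta)\coloneqq\prod_{i=1}^{4k}d_i(\zeta)^{1/k},\qquad d_i(\zeta)\coloneqq\frac{|\zeta-\zeta_i|^2}{(1+|\zeta|^2)(1+|\zeta_i|^2)} .
\]
Changing variables through the Gauss map, we get $\Lambda(N)=\langle f\rangle\langle1/f\rangle$, the averages being taken on the round sphere.

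If the $\zeta_i$ are independent and uniformly distributed on the sphere, then for each $\zeta$ the $d_i(\zeta)$ are independent and uniform on $[0,1]$. Hence
\[
\E\big[e^4\langle f\rangle+e^{-4}\langle1/f\rangle\big]=e^4\Big(1+\frac1k\Big)^{-4k}+e^{-4}\Big(1-\frac1k\Big)^{-4k}\longrightarrow2
\]
as $k\to\infty$. By the inequality of arithmetic and geometric means, for large $k$ there is a choice of the points with $\Lambda(N)<1+\eps$.

It remains to close the periods. Choose a basis of $H^1(N;\R)$ made of closed forms that vanish near the points over the $\zeta_i$. Adding to $\operatorname{Re}\Phi$ an arbitrarily small combination of them, with coefficients in $\R^3$, we can make all its periods rational. The new form is the differential of a map $F\colon N\to\R^3/\ell\mathbb Z^3$ for some $\ell>0$. The perturbation vanishes near the branch points and is small in $C^1$, so $F$ has the required properties.
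\end{proof}

\subsection{Minimization problems}
Either a priori bound controls $\int|K|\,\de\mu$, and this can replace the coercivity of the integrand.

\begin{theorem}\label{thm_exist}
Let $\alpha_H>0$ and $H_0\in\R$. The functional $\cE$ attains its minimum
\begin{itemize}
\item[(i)] in $\cX^{(0,1)}_{A,c}$ and in $\cX^{(0,1)}_{A,c;a,v}$, if $0\leq\alpha_K\leq4\alpha_H$;
\item[(ii)] in $\cX^*_{A,c}$ and in $\cX^*_{A,c;a,v}$, for every $\alpha_K\in\R$;
\end{itemize}
provided that the class in question is not empty.
\end{theorem}

\begin{proof}
We may assume that $\cE\not\equiv+\infty$. In each class $\int(1+|K|)\,\de\mu$ is bounded. Hence $\cE$ is bounded below, and $\int H^2\,\de\mu$ is bounded along a minimizing sequence. By \eqref{strata} so is $\int|S|^2\,\de\mu$, and Theorem~\ref{thm_KLM} provides a subsequence converging in the class.

Let $\cE_\alpha$ be the energy with $\alpha\in(0,4\alpha_H)$ in place of $\alpha_K$. It is lower semicontinuous along this subsequence, and
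\[
\cE=\cE_\alpha+(\alpha-\alpha_K)\int K\,\de\mu .
\]
In case (i), $|\cE-\cE_\alpha|\leq c|\alpha-\alpha_K|$ on the class. Letting $\alpha\to\alpha_K$, we see that $\cE$ is lower semicontinuous too. In case (ii), $\eta_0\neq0$ a.e., so $\int K\,\de\mu$ is the value of $\Sigma$ on the pull-back of the area form of $\Sp$. It is therefore weakly continuous on the class, and again $\cE$ is lower semicontinuous.
\end{proof}

The interval in (i) cannot be enlarged.

\begin{theorem}\label{thm_nonexist}
Let $\alpha_H>0$, $H_0=0$, and $\alpha_K\notin[0,4\alpha_H]$, and let $A$ have non-empty interior. For every $c>0$, the infimum of $\cE$ in $\cX^{(0,1)}_{A,c}$ is finite and is not attained.
\end{theorem}

\begin{proof}
We have $\cE\geq-|\alpha_K|c$ on the class. The integrand is negative on a sphere if $\alpha_K>4\alpha_H$, and on a catenoid if $\alpha_K<0$. Small discs on these surfaces give Gauss graphs $\Sigma'$ of negative energy, with $\M(\Sigma')+\M(\partial\Sigma')$ arbitrarily small. A minimizer $\Sigma$ would thus have negative energy, and $\mu\neq0$.

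Push $\Sigma$ forward by $(x,y)\mapsto(x_0+rx,y)$, with $x_0$ in the interior of $A$ and $r\in(0,1)$ small. The energy is unchanged, since $H_0=0$. The mass of the boundary does not increase, and the mass of the current strictly decreases, since $\mu\neq0$. We can therefore add a small disjoint $\Sigma'$ without leaving the class. This lowers the energy, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm_exist}(i) covers the two borderline cases discussed in \cite[Remarks~4.10 and~4.11]{KLM}. Theorem~\ref{thm_nonexist} concerns the unconstrained class and $H_0=0$ only; for $\alpha_K\notin[0,4\alpha_H]$ we make no claim about $\cX^{(0,1)}_{A,c;a,v}$.
\end{remark}

\subsection{Energy of minimizers when handles are favored}
Let $m^*(c)$ be the minimum of $\cE$ in $\cX^*_{A,c;a,v}$. Let $m^{\mathrm{sm}}(c)$ be its infimum over the Gauss graphs of smooth closed immersed surfaces in the same class, of any topology. We denote by $a_0\coloneqq(36\pi v^2)^{1/3}$ the area of a sphere enclosing the volume $v$.

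\begin{theorem}\label{thm_asym}
Let $\alpha_K<0<\alpha_H$, $H_0\in\R$, and $a>a_0$. Assume that the interior of $A$ contains a closed ball of volume $v$, and set $\gamma\coloneqq\Gamma(\alpha_H/(2|\alpha_K|))<1$. Then, as $c\to\infty$,
\begin{align}
\sqrt{a-a_0}-o(1)&\leq\frac{-m^*(c)}{|\alpha_K|\sqrt c}\leq\sqrt a,\label{asym1}\\
\sqrt{\frac{a-a_0}{\Lambda_P}}-o(1)&\leq\frac{-m^{\mathrm{sm}}(c)}{|\alpha_K|\sqrt c}\leq\gamma\sqrt a+o(1).\label{asym2}
\end{align}
In particular, if $a_0<(1-\gamma^2)a$, then
\[
\limsup_{c\to\infty}\frac{m^{\mathrm{sm}}(c)}{m^*(c)}\leq\gamma\sqrt{\frac a{a-a_0}}<1 .
\]
If $|\alpha_K|/\alpha_H$ is small enough, then $\gamma<0.914$.
\end{theorem}

\begin{proof}
The bounds on $\gamma$ come from Proposition~\ref{prop_Gamma}. The second inequality in \eqref{asym1} follows from $\int|K|\,\de\mu\leq\sqrt{ac}$. For an immersed surface in the class, $(H-H_0)^2\geq\frac12H^2-H_0^2$ and \eqref{Gamma} give
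\[
\cE(M)\geq-|\alpha_K|\,\gamma\sqrt{ac}-\alpha_HH_0^2a,
\]
which is the second inequality in \eqref{asym2}.

To construct competitors, let $F\colon N\to\R^3/\ell\mathbb Z^3$ be a branched surface with $\int_NK<0$ and $\int_NH^2\leq\eps|\int_NK|$, and let $N_L$ be given by Lemma~\ref{lem_close}. Once rescaled to unit area, $N_L$ has diameter $O(L^{-1/2})$ and volume $v_L=O(L^{-3/2})$. By the intermediate value theorem, for large $L$ there are $a_L$ and $R_L$ with
\[
a_L+4\pi R_L^2=a,\qquad a_L^{3/2}v_L+\tfrac43\pi R_L^3=v,\qquad a_L\to a-a_0 .
\]
Let $M_L$ be the disjoint union of a sphere of radius $R_L$ and of a copy of $N_L$ of area $a_L$. For large $L$ both fit in $A$. Then $M_L$ has area $a$ and volume $v$, and
\[
c_L\coloneqq\int_{M_L}K^2\sim\frac{4L^6\cA(N)}{a-a_0}\int_NK^2,\qquad
-\int_{M_L}K\sim2L^3\Big|\int_NK\Big|\sim\sqrt{\frac{(a-a_0)c_L}{\Lambda(N)}} .
\]
Using $(H-H_0)^2\leq2H^2+2H_0^2$, we obtain
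\[
\cE(M_L)\leq-\big(|\alpha_K|-2\eps\alpha_H-o(1)\big)\sqrt{\frac{(a-a_0)c_L}{\Lambda(N)}} .
\]

Given a large $c$, take the largest $L$ with $c_L\leq c$. The Gauss graph of $M_L$ belongs to $\cX^*_{A,c;a,v}$, and $c_L/c\to1$ because $c_{L+1}/c_L\to1$. Choosing for $N$ the Schwarz P surface, with $\eps=0$, gives the first inequality in \eqref{asym2}. Choosing the surfaces of Lemma~\ref{lem_branch} and letting $\eps\to0$ gives the first inequality in \eqref{asym1}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm_asym}, for $\alpha_K<0$ the a priori bound cannot be removed from Theorem~\ref{thm_exist}(ii), since the minimum diverges like $-\sqrt c$. The competitors used for \eqref{asym2} are embedded, so \eqref{asym2} also holds for the infimum over embedded surfaces.
\end{remark}

\end{document}
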